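# Privacy Meets Query Complexity: A Lifting Theorem for Multilevel Learning with an Untrusted Master

Claude

*Autonomous unpublished manuscript*

## Abstract

Private methods for distributed multilevel learning pay for every query made to the lower levels, and Jiao and Yang argue from this count that deeper hierarchies are harder to protect. A count describes one algorithm, however, and a trusted curator can avoid it. We prove that with heterogeneous workers and a master who sees all messages, the best count is worst-case optimal for every task.

Let $n\ge2$ workers hold $m$ records each. Let the bottom level be a $d$-dimensional quadratic problem, and let the upper levels read one symbol from its solution, with margin $\kappa$, at each of finitely many decisions. Suppose that $d$ is at least a large multiple of the logarithm of the numbers of decisions and symbols, that $\epsilon\le1$, and that $\delta\lesssim\min\{1/(nm),\kappa\epsilon^2\}$. We construct a readout for which every $r$-round $(\epsilon,\delta)$-private protocol can be simulated with $O(n(\kappa m\epsilon)^2/d)$ queries made in $r$ batches. Gaussian noise gives the converse, up to a factor $\log(1/\delta)$ and a sampling term. Randomized query lower bounds therefore become privacy lower bounds against protocols with unlimited communication and computation. As one consequence, first-order stationarity in a smooth min–max–min problem requires exponentially many records in this model, while a curator needs polynomially many.

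## 1 Introduction

In multilevel learning, each of several decision makers optimizes while anticipating the responses of those below it. With three levels and data spread over $n$ workers, the problem reads

$$
\min_x f_1(x,y,z)\quad\text{s.t.}\quad y\in\arg\min_{y'}f_2\big(x,y',z^*(x,y')\big),\quad z=z^*(x,y)=\arg\min_{z'}f_3(x,y,z'), \tag{1}
$$

where each objective averages the workers' expected losses. Jiao and Yang [1] introduced a differentially private cutting plane method for (1), in which workers perturb what they send to an honest-but-curious master.

Their motivation is a counting argument. Privacy loss accumulates over queries. If each level takes $K$ inner steps, one outer update makes order $K$ queries with two levels and order $K^2$ with three. They conclude that trilevel problems are intrinsically more exposed, and that deeper problems are worse still.

This argument bounds the privacy loss of particular algorithms, and better algorithms often escape such bounds. The exponential mechanism inspects exponentially many candidates for the price of one [2]. Private bilevel methods with a curator solve the inner problem without spending privacy on its iterations [3]. A worker holding many records can use the same tools locally. The first question is therefore: **Is the number of lower-level queries an obstacle for all private protocols, or only for those analyzed by composition?**

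The analysis in [1] also describes a trade-off among privacy, utility and communication for one method. The second question is: **Can the optimal trade-off be identified for all tasks at once?**

We answer both questions with a simulation theorem. For a suitable dependence of the upper levels on the bottom-level solution, any private protocol can be turned into a non-private query algorithm. Our contributions are as follows.

1. **A characterization for every task.** Let $Q^r$ be the number of queries that a task needs when they are made in $r$ batches. For the worst readout, the threshold for $r$-round private protocols is
$$n(\kappa m\epsilon)^2\;\asymp\; d\,Q^r. \tag{2}$$
This holds under Assumptions 4.1 and 4.2, up to a factor $\log(1/\delta)$, a sampling term and a small change in error probability. The rounds are preserved exactly.

2. **The multiplicative count is necessary.** Fix the depth $k$ and give each upper level $K$ choices. Under the same assumptions, some problems need $\Omega(\sqrt{dK^{k-1}/n}/\epsilon)$ records per worker. A curator solves them with $O(k\log K+1/\epsilon)$ records in total.

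3. **Transfer to smooth losses.** First-order oracle lower bounds carry over to private learning with smooth losses, at a polynomial cost in the smoothness constants. This gives an exponential lower bound for trilevel stationarity when the two upper levels form a nonconvex–nonconcave game.

## 2 Related Work

### 2.1 Differential Privacy

The closest general result is the polynomial equivalence between local privacy and statistical queries [4]. It concerns parties that each hold one sample from a common distribution. It does not extend to workers with many records, who can learn parities privately on their own. McGregor et al. [5] related pure two-party privacy to information cost.

Sharp lower bounds without a curator are known for particular problems. These include convex learning across silos by compositional protocols [6], locally private estimation and selection [7, 8], and selection from Gaussian aggregates [9]. Our theorem covers all tasks, many records per worker, and arbitrary protocols with a private transcript. Menart and Nikolov [10] study the opposite direction, namely how privacy raises the number of oracle calls.

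Our privacy lemma uses resampling, as do the reductions from privacy to replicability and perfect generalization [11, 12]. It also uses Jayram's Hellinger inequality [13], which was brought to distributed estimation in [14].

### 2.2 Multilevel Optimization and Lifting

Private bilevel optimization has been studied with a curator [3, 15] and in decentralized networks [16]. The lower bounds in [3] come from a single mean estimation problem. The trilevel analysis in [1] gives upper bounds for a Lagrangian surrogate.

Our simulator adapts query-to-communication lifting. The density-restoring partition is due to Göös, Pitassi and Watson [17]. The use of low discrepancy and the alternating structure that preserves rounds follow Chattopadhyay et al. [18]. Ben-David and Kundu [19] derive an information-cost lower bound from these theorems. Approximate privacy bounds neither communication nor, independently of the record size, expected information. It gives only a high-probability bound on a likelihood ratio, so we prove the required simulation in full.

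## 3 Method

### 3.1 Tasks and the Query-by-Query Protocol

Let $\mathcal X$ be a set of $M$ joint decisions of the upper levels. A record is $\xi=(\xi_x)_{x\in\mathcal X}$, with each $\xi_x$ in the unit ball of $\mathbb R^d$. Worker $i$ holds $m$ independent records from a distribution $P_i$, and the $P_i$ may differ. The bottom level is

$$z^*(x)=\arg\min_z\frac1n\sum_{i=1}^n\mathbb E_{P_i}\tfrac12\|z-\xi_x\|^2 .$$

A **readout** with margin $\kappa$ is a finite family $(Z_\sigma)_{\sigma\in\Sigma}$ of nonempty subsets of $\mathbb R^d$ at pairwise distance at least $\kappa$. An instance has **table** $u\in\Sigma^{\mathcal X}$ if $z^*(x)\in Z_{u_x}$ for all $x$. The symbol $u_x$ is what the upper levels obtain from solving the bottom level at $x$. It may encode objective values, a gradient or a cutting plane.

A **task** $R$ assigns to each admissible table $u$ a nonempty set $R(u)$ of correct answers in a finite set $O$. A protocol solves $R$ with error $\gamma$ if it answers correctly with probability at least $1-\gamma$ on every instance with an admissible table.

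Let $Q_\gamma^r(R)$ be the least number of entries of $u$ that a randomized algorithm must read, in the worst case, to have error at most $\gamma$ using at most $r$ adaptive batches. Taking $r\ge M$ gives the usual randomized query complexity.

An algorithm with $Q$ queries yields a protocol in the standard way. For each query $x$, every worker sends its local average of $\xi_x$ plus Gaussian noise of variance

$$18\,Q\log(1/\delta)/(m\epsilon)^2 \tag{3}$$

per coordinate. The master averages the replies and decodes to the nearest $Z_\sigma$.

### 3.2 Masked Instances

We hide each symbol in two shares. A common random rotation then prevents a worker from publishing its share as a stable statistic.

Put $q=2^{\lfloor d/4800\rfloor}$ and identify $\Sigma$ with a subset of $\mathbb F_q$. Let

$$G=\mathbb F_q^{200},\qquad h(w)=\sum_{l=1}^{100}w_lw_{100+l},\qquad \ell=1200\log_2q .$$

Fix an $\mathbb F_2$-linear code $\mathrm{Enc}:G\to\{0,1\}^\ell$ of distance at least $\ell/4$. A random linear map has this property with positive probability, since $|G|e^{-\ell/8}<1$.

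Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\phi\in\mathbb T^\ell$, define the unit vector $v(\phi)=\ell^{-1/2}(\cos\phi_l,\sin\phi_l)_{l\le\ell}$. Our readout, padded with zeros to dimension $d$, is

$$Z_\sigma=\big\{\kappa\big(v(\phi),\,v(\phi+\pi\,\mathrm{Enc}(w))\big):\ \phi\in\mathbb T^\ell,\ h(w)=\sigma\big\}. \tag{4}$$

For a table $u$, the random instance $\mathcal D_u$ is drawn as follows. Independently for each $x$, draw $a_x\in G$, $w_x\in h^{-1}(u_x)$ and $\psi_x\in\mathbb T^\ell$, uniformly and independently. Set

$$b_x=a_x+w_x,\qquad\theta^A_x=\psi_x+\pi\,\mathrm{Enc}(a_x),\qquad\theta^B_x=\psi_x+\pi\,\mathrm{Enc}(b_x).$$

Split the workers into groups $A$ and $B$ of sizes $n_A=\lceil n/2\rceil$ and $n_B=\lfloor n/2\rfloor$. Each record uses a fresh standard Gaussian vector $\zeta\in(\mathbb R^\ell)^{\mathcal X}$.

- In group $A$, with probability $\beta_A=\sqrt e\,\kappa n/n_A$, the record has $\xi_x=(v(\theta_x^A+\zeta_x),0)$ for all $x$. Otherwise it is zero.
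- In group $B$, with probability $\beta_B=\sqrt e\,\kappa n/n_B$, the record has $\xi_x=(0,v(\theta_x^B+\zeta_x))$ for all $x$. Otherwise it is zero.

Both probabilities are at most $5\kappa$.

### 3.3 Simulating a Protocol with Queries

Given $\psi$, view group $A$ as one party, Alice, with input $a$. View group $B$ as Bob, with input $b$. Each party generates its own records.

The messages of $r$ rounds can be ordered as $A_1\mid B_1B_2\mid A_2A_3\mid\cdots$, which gives $r+1$ alternating **turns**. The master's coins are included in the first turn. Each turn is described by the conditional law of the speaker's message given its input and the earlier turns.

Given $u$, the pairs $(a_x,b_x)$ are independent. Their densities with respect to the uniform law are

$$\mu_x(a_x,b_x)=\mathbf 1[h(a_x+b_x)=u_x]\,/\Pr_{w\in G}[h(w)=u_x].$$

Write $\mu_S=\prod_{x\in S}\mu_x$ and $e_S=\prod_{x\in S}(\mu_x-1)$. For a distribution $\nu$ on $G^{\mathcal X}$, disjoint sets $S,J$ and $c\in G^S$, define

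$$X_{S,J}(c;\nu)=\mathbb E_{b\sim\nu}\Big|\mathbb E_\nu\big[e_S(c,b_S)\mid b_J\big]\Big| .$$

Call $\nu$ **$\Gamma$-spread** on $F$ if $\nu(a_S=c)\le(\Gamma/|G|)^{|S|}$ for all $S\subseteq F$ and $c\in G^S$.

**Algorithm 1 (Query simulation).** Draw $\psi$. Set $F=\mathcal X$, and let $\nu_A,\nu_B$ be uniform. Perform the following steps on each of Alice's turns, and the symmetric steps on each of Bob's.

1. Draw her message with the probability it has when $a\sim\nu_A$. Replace $\nu_A$ by the posterior.

2. Partition the support of $\nu_A$, starting with $Y$ equal to the support.
   - Choose a maximal $I\subseteq F$ for which some $c$ has $\nu_A(a_I=c\mid Y)>(q^5/|G|)^{|I|}$, breaking ties by a fixed rule.
   - Remove the part $\{a\in Y:a_I=c\}$ from $Y$, and repeat while $Y$ is nonempty.
   - If no such $I$ exists, make $Y$ the last part, with $I=\emptyset$.

   Draw a part with its $\nu_A$-probability and condition $\nu_A$ on it. Let $(I,c)$ be its label.

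3. If $I\neq\emptyset$, query $u_I$ in one batch.
   - Abort if $X_{S,J}(c_S;\nu_B)>q^{-5|S|}$ for some $S\subseteq I$ and $J\subseteq F\setminus I$ with $|J|<|S|$.
   - Otherwise put $W(b)=\mu_I(c,b_I)$. Call $b$ *overweight* if $\mathbb E_{\nu_B}[W\mid b_J]>4q^{3|J|}$ for some nonempty $J\subseteq F\setminus I$.
   - Multiply $\nu_B$ by $W$, delete the overweight points and normalize. Remove $I$ from $F$.

Output the sequence of messages.

## 4 Theoretical Analysis

Fix $\eta\in(0,1)$. The positive constants $c,C$ in the assumptions and theorems depend only on $\eta$.

**Assumption 4.1 (Untrusted Master).** *There are $n\ge2$ workers with independent private coins. In each of at most $r$ rounds, they reply simultaneously, and may use all earlier messages. The transcript consists of the master's coins and all messages, and it determines the answer. It takes countably many values and is $(\epsilon,\delta)$-differentially private under replacement of one record of one worker.*

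**Assumption 4.2 (Parameter Range).** *We have $\epsilon\le1$, $\kappa\le1/5$, $d\ge C\log(2M|\Sigma|)$ and $0\le\delta\le c\min\{1/(nm),\kappa\epsilon^2\}$.*

The first theorem is the usual composition bound.

**Theorem 4.3 (Queries Give Protocols).** *Let Assumption 4.2 hold with $\delta>0$, and let $Q=Q^r_\gamma(R)\ge1$. For every readout of margin $\kappa$, the protocol of Section 3.1 satisfies Assumption 4.1 and has error at most $\gamma+\eta$, provided that*

$$n(\kappa m\epsilon)^2\ge C\,d\,Q\log(1/\delta)\qquad\text{and}\qquad nm\kappa^2\ge C\log(2Q).$$

*Proof:* See Appendix A.

The main result is its converse.

**Theorem 4.4 (Protocols Give Queries).** *Under Assumption 4.2, the readout (4) has margin $\kappa$, and every instance drawn from $\mathcal D_u$ has table $u$. For every protocol satisfying Assumption 4.1, there is a randomized algorithm that makes at most*

$$C\,n(\kappa m\epsilon)^2/d$$

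*queries in at most $r$ batches and has the following property. For every $u\in\Sigma^{\mathcal X}$, its output is within total variation distance $\eta$ of the protocol's transcript on $\mathcal D_u$.*

*Consequently, for every task $R$, a protocol that solves $R$ with error $\gamma$ under this readout must satisfy*

$$n(\kappa m\epsilon)^2\ge c\,d\,Q^r_{\gamma+\eta}(R).$$

*If $\delta=0$, both statements also hold with $n\kappa m\epsilon$ in place of $n(\kappa m\epsilon)^2$.*

*Proof:* See Appendix B.

The readout does not depend on the task, the protocol or the number of rounds. The next result shows that the dependence on queries is a cost of distrusting the master.

**Proposition 4.5 (Trusted Curator).** *For every task and every readout of margin $\kappa$, an $(\epsilon,0)$-private curator achieves error $\eta$ once*

$$nm\ge C\big(\kappa^{-2}\log(2M)+(\kappa\epsilon)^{-1}\log(2|O|)\big).$$

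*Proof:* See Appendix A.

## 5 Applications

In this section $\kappa=1/5$ and $\eta=1/12$. Protocols satisfy Assumption 4.1, with $\epsilon\le1$ and $0<\delta\le c\min\{1/(nm),\epsilon^2\}$.

### 5.1 The Price of Each Level

Give each of the $k-1$ upper levels $K\ge2$ choices, so that $\mathcal X=[K]^{k-1}$. The levels alternately minimize and maximize a payoff that equals $0$ when $z^*(x)\in Z_0$ and $1$ when $z^*(x)\in Z_1$. The task is to report the value of the game with error at most $1/4$.

**Corollary 5.1 (Multiplicative Cost of Depth).** *Fix $k\ge2$, let $d\ge Ck\log K$, and use the readout (4). Every protocol for this task needs*

$$m=\Omega_k\big(\sqrt{dK^{k-1}/n}\,/\,\epsilon\big).$$

*This is attained up to a factor $O_k(\sqrt{\log(1/\delta)})$ and rounding. A curator needs only $nm=O(k\log K+1/\epsilon)$.*

*Proof:* The value is a $K$-ary AND–OR tree of depth $k-1$ applied to the table. Its bounded-error query complexity is $\Theta_k(K^{k-1})$ [20, 21]. Apply Theorems 4.3 and 4.4 and Proposition 4.5. At constant $\kappa$, the sampling condition in Theorem 4.3 follows from the other condition. ∎

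Thus $K$ for two levels and $K^2$ for three appear in lower bounds against all protocols, even for releasing one bit. Here $K$ counts choices, whereas in [1] it counts inner gradient steps.

### 5.2 Smooth Losses and Trilevel Stationarity

Let $\mathcal F_p$ be the class of functions $f:[0,1]^p\to[-1,1]$ such that $f$ and $\nabla f$ are $1$-Lipschitz. A first-order query returns $(f(x),\nabla f(x))$.

**Theorem 5.2 (Smooth Lifting).** *For every $p$ and $\alpha\in(0,1)$, there are $C^\infty$ losses*

$$f_{\rm up}(x,z),\qquad f_{\rm low}(x,z;\xi)=\tfrac12\|z-g(x;\xi)\|^2,$$

*and a random instance $\mathcal D_f$ for each $f\in\mathcal F_p$, with the following properties.*

*(a) The dimension of $z$ is $\mathrm{poly}(p/\alpha)$. The derivatives of the losses up to third order are bounded by $\mathrm{poly}(p/\alpha)$ on a convex region containing all bottom-level solutions.*

*(b) On $\mathcal D_f$, the function $\Phi(x)=f_{\rm up}(x,z^*(x))$ is everywhere within $\alpha$ of $f$, in value and in gradient.*

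*(c) For every $r$-round protocol, some algorithm with at most $Cn(m\epsilon)^2$ first-order queries in $r$ batches samples its transcript on $\mathcal D_f$ to within total variation distance $1/12$, for every $f$.*

*Proof:* See Appendix C.

Split the upper variables into $x,y\in[0,1]^{p/2}$. In (1), take $f_1=f_{\rm up}$, $f_2=-f_{\rm up}$, and $f_3$ the expected value of $f_{\rm low}$. Call $(x,y)$ **$\alpha$-stationary** if, for all $l$ and all $t\in[0,1]$,

$$-\partial_{x_l}\Phi(x,y)\,(t-x_l)\le\alpha,\qquad \partial_{y_l}\Phi(x,y)\,(t-y_l)\le\alpha .$$

Such a point always exists, by Brouwer's theorem.

**Corollary 5.3 (Exponential Gap).** *For large even $p$, there is $\alpha=p^{-O(1)}$ such that the following hold for finding an $\alpha$-stationary point of this problem with probability $3/4$, for arbitrary worker distributions.*

*(a) Every protocol needs $n(m\epsilon)^2\ge2^{p^{\Omega(1)}}$.*

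*(b) A curator needs only $\mathrm{poly}(p)/\epsilon$ records.*

*(c) For the bilevel problem with the same losses, in which $x$ and $y$ both minimize, a protocol finds an $\alpha$-stationary point with $m=\mathrm{poly}(p)\sqrt{\log(1/\delta)}/\epsilon$.*

*Proof:* See Appendix C.

## 6 Conclusion

With an untrusted master, a worst-case readout and parameters as in Assumption 4.2, private multilevel learning reduces to query complexity. A nearly optimal protocol takes the best query algorithm for the available rounds and adds Gaussian noise to each bottom-level solve. This gives a precise sense in which the counting argument of [1] is correct. Reusing or pruning cutting planes can substantially improve on (3) in this setting only by finding a better query algorithm.

## A Proofs of Theorem 4.3 and Proposition 4.5

**Theorem 4.3.** A local average has sensitivity $2/m$. By composition for zero-concentrated privacy [22], the noise (3) gives parameter $\rho=\epsilon^2/(9\log(1/\delta))$. This implies $(\epsilon,\delta)$-privacy, because $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$. Rounding the replies to a fine grid preserves privacy.

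Fix the query algorithm's coins. The queries it makes when all answers are correct depend only on $u$. Put $L=\log(2Q/\eta)$. By Gaussian concentration, McDiarmid's inequality and a union bound, with probability $1-\eta$ all these queries have error at most

$$\sqrt{\frac{18Q\log(1/\delta)}{nm^2\epsilon^2}}\,\big(\sqrt d+\sqrt{2L}\big)+\frac{1+\sqrt{2L}}{\sqrt{nm}} .$$

Since $Q\le M$, we have $L=O(d)$. The error is thus below $\kappa/4$, and every symbol is decoded correctly. ∎

**Proposition 4.5.** Let $\hat z(x)$ be the pooled empirical mean. In the manner of the inverse sensitivity mechanism [23], give each possible answer $o$ the score

$$\min_{u':\,o\in R(u')}\ \max_x\ \mathrm{dist}(\hat z(x),Z_{u'_x}).$$

The score has sensitivity $2/(nm)$. With probability $1-\eta/2$, we have $\|\hat z(x)-z^*(x)\|\le\kappa/4$ for all $x$. Correct answers then score at most $\kappa/4$, and incorrect ones at least $3\kappa/4$. The exponential mechanism errs with probability at most $|O|e^{-\epsilon nm\kappa/8}\le\eta/2$. ∎

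**Remark A.1 (The readout matters).** Theorem 4.4 fails for the plain readout $Z_{\pm1}=\{\pm1/2\}$, where only one coordinate is used. Take $n=2$. Let the admissible tables be $2^{\Omega(M)}$ sign vectors with pairwise inner products at most $M/100$, and let the task be to output the table. This needs $\Omega(M)$ queries.

By Cauchy–Schwarz, a worker's local mean has normalized correlation above $1/5$ with at most $33$ tables. With high probability, the true table has correlation at least $0.45$ for one of the two workers. Each worker can privately release its strongly correlated tables by noisy thresholding [24]. The master then tests each candidate with one noisy pooled correlation. Hence $m=O(\log M+\log(1/\delta)/\epsilon)$ suffices. The lower bound thus relies on the ability of an upper level to apply a nonlinear function to the bottom-level solution.

## B Proof of Theorem 4.4

Put $\eta'=\eta/20$ and $\mathcal B=n(\kappa m\epsilon)^2$. By Assumption 4.2, we may assume $q\ge\max\{M,|\Sigma|,3/\eta'\}$.

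Since $\mathbb E\,v(\phi+\zeta_x)=e^{-1/2}v(\phi)$, an instance drawn from $\mathcal D_u$ has

$$z^*(x)=\kappa\big(v(\theta^A_x),v(\theta^B_x)\big)\in Z_{u_x}.$$

Points in different sets $Z_\sigma$ use codewords that differ in at least $\ell/4$ positions. Each such position contributes $\frac{\kappa^2}{\ell}(\|y-y'\|^2+\|y+y'\|^2)=4\kappa^2/\ell$ to their squared distance, where $y,y'$ are unit vectors in the plane. So the readout has margin $\kappa$.

We now prove two lemmas about private protocols and four about Algorithm 1.

### B.1 Privacy Bounds a Likelihood Ratio

Given $w$, the vector $\theta=\theta^A$ is uniform on the torus, and $\theta^B=\theta+\pi\,\mathrm{Enc}(w)$. Let $P_\theta$ be the law of the transcript $\tau$ given $(\theta,w)$, and let $\bar P_w=\mathbb E_\theta P_\theta$.

**Lemma B.1.** *There is an absolute constant $C_0$ such that, for every $w$ and $H\ge1$,*

$$\Pr_{\theta,\ \tau\sim P_\theta}\big[P_\theta(\tau)>4e^H\bar P_w(\tau)\big]\le C_0(\mathcal B/H+nm\delta).$$

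*If $\delta=0$, then $P_\theta(\tau)\le e^{15n\kappa m\epsilon}\bar P_w(\tau)$ always.*

*Proof.* Write $\mathsf h(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2$. We need two facts.

*(i) Suppose that $P(E)\le(1+\lambda)P'(E)+\delta'$ for all events $E$, and symmetrically. Then $\mathsf h(P,P')\le\lambda^2+4\delta'$.*

Indeed, $|P-P'|\le\lambda\min(P,P')+g$ pointwise, for some $0\le g\le P+P'$ with $\sum g\le2\delta'$. Substitute this into $\mathsf h\le\sum(P-P')^2/(P+P')$.

*(ii) (Jayram [13].) Give each worker two possible input distributions, with inputs independent across workers. Let $P^S$ be the transcript law when exactly the workers in $S$ use their second distribution. Then*

$$\mathsf h(P^\emptyset,P^{[n]})\le4\sum_i\mathsf h(P^\emptyset,P^{\{i\}}).$$

We recall the argument. Transcript probabilities factor over workers, so $\mathsf h(P^S,P^{S'})=\mathsf h(P^\emptyset,P^{S\cup S'})$ for disjoint $S,S'$. For any vectors $y_0,\dots,y_{2^j}$,

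$$\sum_{1\le i<i'}\|y_i-y_{i'}\|^2\le2^j\sum_{i\ge1}\|y_i-y_0\|^2 .$$

Averaging over perfect matchings, $2^j$ disjoint blocks can therefore be merged in pairs so that $\sum_S\mathsf h(P^\emptyset,P^S)$ grows by a factor at most $(1-2^{-j})^{-1}$. Pad $n$ to a power of two and iterate. The product of these factors is below $4$.

*Step 1: a shared pool of noise is hard to detect.* Let $N=\max\{m,\lceil H\rceil\}$, and let $\Omega=(\zeta^1,\dots,\zeta^N)$ be independent standard Gaussian vectors. A worker *uses the pool* if it replaces its fresh Gaussians by a uniform ordered sample of $m$ distinct members of $\Omega$. Records are zeroed as before.

Let $P^i_{\theta,\Omega}$ be the transcript law when only worker $i$ uses the pool. Let $P_{\theta,\Omega}$ be the law when all workers do, sampling independently. Note that $\mathbb E_\Omega P^i_{\theta,\Omega}=P_\theta$.

Change one member of $\Omega$. It enters a nonzero record of worker $i$ with probability $\lambda\le5\kappa m/N$. Let $P_1,P_1'$ be the transcript laws given this event, before and after the change. Let $P_0$ be the common law given the complement.

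The dataset behind $P_1$ can be coupled with each of the other two so that they differ in at most one record. For $P_0$, either zero that record or replace it by a record made from an unused member of the pool. Privacy therefore gives $P_1(E)\le e^\epsilon\min\{P_1'(E),P_0(E)\}+\delta$. It follows that

$$\lambda\big(P_1(E)-P_1'(E)\big)\le2\lambda\epsilon\,\big(\lambda P_1'(E)+(1-\lambda)P_0(E)\big)+\lambda\delta ,$$

and symmetrically. By (i), the change moves $P^i_{\theta,\Omega}$ by at most $4\lambda^2\epsilon^2+4\lambda\delta$ in $\mathsf h$.

Let $\tilde\Omega$ be an independent pool. Convexity of $\mathsf h$ and the Efron–Stein inequality give

$$\mathbb E\,\mathsf h(P^i_{\theta,\Omega},P_\theta)\le\mathbb E\,\mathsf h(P^i_{\theta,\Omega},P^i_{\theta,\tilde\Omega})\le N(4\lambda^2\epsilon^2+4\lambda\delta).$$

Applying (ii) for each fixed $\Omega$, we obtain

$$\mathbb E\,\mathsf h(P_{\theta,\Omega},P_\theta)\le\Delta:=400\,\mathcal B/N+80\,n\kappa m\delta . \tag{5}$$

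*Step 2: the transcript is stable under noise in $\theta$.* Let $\bar\zeta$ be the mean of the pool. Set $\theta'=\theta+2\bar\zeta$ and $\Omega'=(\zeta^j-2\bar\zeta)_j$. The map $\Omega\mapsto\Omega'$ is orthogonal and $\theta$ is uniform, so $(\theta',\Omega')$ has the same law as $(\theta,\Omega)$.

Moreover $P_{\theta',\Omega'}=P_{\theta,\Omega}$, because this law depends only on the sums $\theta+\zeta^j$. By (5) and the triangle inequality,

$$\mathbb E\,\mathsf h(P_\theta,P_{\theta'})\le4\Delta . \tag{6}$$

The increment $2\bar\zeta$ is independent of $\theta$ and has variance $4/N$ per coordinate.

*Step 3: small sets are unstable.* Let $T_sf(\theta)=\mathbb Ef(\theta+\sqrt s\,\zeta)$. Hypercontractivity on the circle [25], which tensorizes, states that $\|T_sf\|_2\le\|f\|_{1+e^{-s}}$.

If the support of $f$ has measure at most $e^{-H}$, Hölder's inequality gives

$$\langle f,T_{4/N}f\rangle=\|T_{2/N}f\|_2^2\le e^{-H\tanh(1/N)}\|f\|_2^2\le e^{-H/(2N)}\|f\|_2^2 .$$

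Since $H\le N$, this implies

$$\mathbb E\big(f(\theta)-f(\theta')\big)^2\ge\frac H{2N}\|f\|_2^2 . \tag{7}$$

Apply (7) to

$$f_\tau(\theta)=\Big(\sqrt{P_\theta(\tau)}-\sqrt{e^H\bar P_w(\tau)}\Big)_+ ,$$

whose support has measure at most $e^{-H}$ by Markov's inequality. Summing over $\tau$ and using (6) gives $\sum_\tau\|f_\tau\|_2^2\le8N\Delta/H$.

On the event in the lemma, $f_\tau(\theta)^2\ge P_\theta(\tau)/4$. Its probability is therefore at most $32N\Delta/H$. The claim follows from $N\le m+2H$ and $\delta\le\kappa\epsilon^2$.

For $\delta=0$, compare with the all-zero dataset. Each record is nonzero with probability at most $5\kappa$, independently. By group privacy and Jensen's inequality, $P_\theta(\tau)$ lies between $e^{-5n\kappa m\epsilon}$ and $e^{10n\kappa m\epsilon}$ times the probability of $\tau$ on that dataset. ∎

Write $P_\theta(\tau)=L^A_\tau(\theta^A)L^B_\tau(\theta^B)$, where each factor is the product of one party's conditional message probabilities.

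Fix $u$, and let $\rho$ be the law of $\tau$ under $\mathcal D_u$. Factor it by the chain rule as $\rho^A(\tau)\rho^B(\tau)$, grouping the turns by speaker. After a prefix of probability zero, choose the conditional laws arbitrarily. Define

$$\Lambda^A=L_\tau^A(\theta^A)/\rho^A(\tau),\qquad\Lambda^B=L_\tau^B(\theta^B)/\rho^B(\tau),$$

with value $\infty$ when the denominator vanishes. The law $\rho$ is used only in the analysis.

Set $H=1+C_0\mathcal B/\eta'$. For the additional claim about $\delta=0$, set $H=15n\kappa m\epsilon$ instead.

**Lemma B.2.** *Under $\mathcal D_u$, each of $\Lambda^A,\Lambda^B$ exceeds $4e^H/\eta'$ with probability at most $3\eta'$.*

*Proof.* The vector $\theta^A$ is independent of $w$, and $\mathbb E_w\bar P_w=\rho$. Hence

$$\mathbb E\Big[\Lambda^A\frac{\bar P_w(\tau)}{P_\theta(\tau)}\Big]\le\mathbb E_{\theta^A}\sum_\tau L^A_\tau(\theta^A)\rho^B(\tau)=1 .$$

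The last sum is the total probability of a conversation between Alice and a party who follows $\rho^B$. By Markov's inequality, $\Lambda^A\le P_\theta(\tau)/(\eta'\bar P_w(\tau))$ except with probability $\eta'$. The exceptional event of Lemma B.1 has probability at most $2\eta'$ when the constant in Assumption 4.2 is small enough.

The same argument applies to Bob, since $\theta^B$ is also independent of $w$. ∎

### B.2 Analysis of Algorithm 1

Fix $u$. For every nontrivial additive character $\chi$ of $\mathbb F_q$, all Fourier coefficients of $\chi\circ h$ have modulus $q^{-100}$. This follows by averaging over the first $100$ coordinates.

Expanding $\mathbf 1[h=\sigma]$ in characters shows that its mean is at least $1/(2q)$ and that its other Fourier coefficients have modulus at most $q^{-100}$. Thus $\mu_x\le q^2$ and $|e_S|\le q^{2|S|}$. Also, the operator with kernel $e_S$ has norm at most $q^{-98|S|}$ on $L^2$ of the uniform measure.

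Call $(S,J)$ a *pair of size $s$* if $S,J\subseteq F$ are disjoint and $|J|<|S|=s$. There are at most $q^{2s}$ such pairs. If $\nu$ is $q^9$-spread, the density $D$ of its marginal on $S\cup J$ is at most $q^{18s}$, so $\|D\|_2\le q^{9s}$. Applying the operator bound for each $b_J$, and then Cauchy–Schwarz, gives

$$\mathbb E_{c\text{ uniform}}\,X_{S,J}(c;\nu)\le q^{-98s}\|D\|_2\le q^{-89s}. \tag{8}$$

**Lemma B.3 (Invariant).** *At the start of each turn, the speaker's distribution is $q^9$-spread on $F$ and the listener's is $q^5$-spread. Both are $q^9$-spread at the end of a run that does not abort. The normalizing constant in Step 3 is at least $1-6q^{-3}$.*

*Proof.* We use induction on the turns. By maximality of $I$, Step 2 leaves the speaker $q^5$-spread on $F\setminus I$. It remains to treat the listener when Step 3 is performed without aborting.

The quantities tested in Step 3 sum to at most $\sum_{s\ge1}q^{2s}q^{-5s}\le2q^{-3}$. Since $W=\sum_{S\subseteq I}e_S$, the tests with $J=\emptyset$ give $\mathbb E_{\nu_B}W\ge1-2q^{-3}$.

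For nonempty $J$, the terms with $|S|\le|J|$ contribute at most $2q^{3|J|}$ to $\mathbb E[W\mid b_J]$. Whenever this conditional expectation exceeds $4q^{3|J|}$, it is therefore at most

$$2\sum_{S\subseteq I,\ |S|>|J|}\big|\mathbb E[e_S\mid b_J]\big| .$$

Summing over $J$, the deleted mass is at most $4q^{-3}$. So the normalizing constant is at least $1-6q^{-3}\ge1/2$.

Each marginal probability on $J$ grows by a factor at most $8q^{3|J|}\le q^{4|J|}$. Hence the listener becomes $q^9$-spread. ∎

A union bound over turns would make the abort probability depend on $r$. The next lemma avoids this by showing that a bounded posterior makes few substantial moves.

**Lemma B.4 (Aborts Are Rare).** *Algorithm 1 aborts with probability at most $1/q$.*

*Proof.* Divide the run into *phases*, each ending with a turn that makes a query or with the final turn. There are at most $M+1$ phases.

Condition on $\psi$ and on the history before a phase. We can generate the phase by drawing $a\sim\nu_A$ and $b\sim\nu_B$ independently at its start, and then revealing the messages and parts that they produce. Until the final Step 3, the algorithm's distributions are the posteriors of $a$ and $b$.

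Let $t_*$ be the number of turns in the phase, which is a bounded stopping time. Let $\nu_{A,t},\nu_{B,t}$ be the posteriors after $t\le t_*$ turns. They are martingales in $t$, and they are $q^9$-spread for $t<t_*$.

Fix a pair $(S,J)$ of size $s$, and let $D_t$ be the density of $\nu_{B,t}$ on $S\cup J$. Define checkpoints by $t_0=0$ and by letting $t_{j+1}$ be the first $t\in(t_j,t_*)$ with $\|D_t-D_{t_j}\|_1>q^{-8s}$. If there is none, set $t_{j+1}=t_*$.

Consider the functional

$$\Psi(D)=\big\|(q^{18s}-D)_+\big\|_2^2\in[0,q^{36s}].$$

It is convex and differentiable. Its Bregman divergence equals $\|D-D'\|_2^2$ when both densities are at most $q^{18s}$. By optional stopping,

$$\mathbb E\big[\Psi(D_{t_{j+1}})-\Psi(D_{t_j})\big]\ge q^{-16s}\Pr[t_{j+1}<t_*].$$

Summing over $j$, the expected number of checkpoints before $t_*$ is at most $2q^{52s}$.

Let $U_t$ be the set of $c\in G^S$ such that $X_{S,J}(c;\nu_{B,t'})>q^{-5s}$ for some $t'\le t$, with $U_{-1}=\emptyset$. At any time before $t_*$, the value of $X_{S,J}$ is within $q^{2s}q^{-8s}$ of its value at the latest checkpoint. So every $c\in U_{t_*-1}$ has $X_{S,J}>q^{-6s}$ at some checkpoint before $t_*$. By (8) and Markov's inequality,

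$$\mathbb E\,|U_{t_*-1}|/|G|^s\le2q^{52s}q^{-83s}=2q^{-31s}.$$

If this pair causes an abort on Alice's turn, then $a_S\in U_{t_*-1}$. Decomposing by the time of first entry gives

$$\Pr[a_S\in U_{t_*-1}]=\mathbb E\sum_{t<t_*}\nu_{A,t}(a_S\in U_t\setminus U_{t-1})\le q^{9s}\cdot2q^{-31s}.$$

Sum over pairs, both parties and all phases. The total is at most $4(M+1)\sum_{s\ge1}q^{-20s}\le1/q$. ∎

For the analysis, draw $a\sim\nu_A$ and $b\sim\nu_B$ at the end of every run that does not abort.

**Lemma B.5 (Faithfulness).** *The simulated triple $(\psi,a,\tau)$ is within total variation distance $3/q$ of the real one. The same holds for $(\psi,b,\tau)$.*

*Proof.* Fix $\psi$. For a run $\omega$ that does not abort, with transcript $\tau$ and final state $(F,\nu_A,\nu_B)$, we claim that

$$\Pr[\omega]\,\nu_A(a)\nu_B(b)\,\mu_F(a,b)\le(1-6q^{-3})^{-M}\,P_{\rm real}(a,b,\tau). \tag{9}$$

Initially the left side equals $P_{\rm real}(a,b)$. Step 1 multiplies it by the real conditional probability of the message. Step 2 multiplies it by an indicator. Step 3 moves the factor $\mu_I$ into the listener's distribution, deletes some points, and divides by a number that is at least $1-6q^{-3}$. Step 3 occurs at most $M$ times, which proves (9).

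Two runs with the same transcript first differ in the choice of a part, and supports only shrink. Hence for each $(a,b,\tau)$, at most one run makes the left side of (9) positive. Also $(1-6q^{-3})^{-M}\le1+1/q$.

By Lemma B.3 and (8), every final state satisfies

$$\mathbb E_{a\sim\nu_A}\big|\mathbb E_{b\sim\nu_B}\mu_F(a,b)-1\big|\le\sum_{s\ge1}q^sq^{9s}q^{-89s}\le1/q .$$

Sum (9) over runs and over $b$. For every event $E$ concerning $(a,\tau)$, we get

$$\Pr_{\rm sim}[E,\text{ no abort}]\le P_{\rm real}(E)+2/q .$$

Add the abort probability and average over $\psi$. The argument for $b$ is symmetric. ∎

**Lemma B.6 (Few Queries).** *With probability at least $1-12\eta'$, the run does not abort and its number $Q$ of queries satisfies $q^Q\le16e^{2H}\eta'^{-7}$.*

*Proof.* Let $M_A$ be the number of coordinates queried on Alice's turns. Put $\Theta_A=\nu_A(a)|G|^{M-M_A}$, and define $\Theta_B$ likewise. Both start at $1$. The final $\nu_A$ is supported on at most $|G|^{M-M_A}$ points, so $\Pr[\Theta_A<\eta']\le\eta'$. The same holds for $\Theta_B$.

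Follow the product $\Theta_A\Theta_B$ through the run, evaluated at the final $(a,b)$.

- Step 1 multiplies it by the speaker's probability of the message, divided by the simulator's probability $\tilde p$ of that message.
- In Step 2, let $p$ be the mass of $Y$ just before the chosen part was removed. The part has mass at least $p(q^5/|G|)^{|I|}$. So the product is multiplied by at most $q^{-5|I|}/p$.
- Step 3 multiplies it by at most $2q^{2|I|}\le q^{3|I|}$ when $I\ne\emptyset$.

Define

$$V_1=\rho(\tau)\Big/\prod_{\rm turns}\tilde p,\qquad V_2=\prod_{\rm turns}p^{-1/2}\,2^{-\mathbf 1[I\neq\emptyset]} .$$

At most $Q$ turns have $I\neq\emptyset$, so

$$\Theta_A\Theta_B\le\Lambda^A\Lambda^B\,V_1V_2^2\,(4/q^2)^Q . \tag{10}$$

Each of $V_1,V_2$ is a product of factors with conditional mean at most $1$. For $V_1$ the factors are likelihood ratios. For $V_2$, let $p_0$ be the mass of the part with $I=\emptyset$, or $0$ if there is none. The conditional mean of the factor is at most

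$$\int_{p_0}^1\frac{dt}{2\sqrt t}+\sqrt{p_0}=1 .$$

Thus each of $V_1,V_2$ exceeds $1/\eta'$ with probability at most $\eta'$.

By Lemmas B.2 and B.5, the probability that the run aborts or has $\Lambda^A>4e^H/\eta'$ is at most $4\eta'$. The same holds for $\Lambda^B$. Outside all these events, (10) and $q\ge4$ give the claim. ∎

**Completing the proof.** The transcript is complete after Step 1 of the last turn. We may therefore omit that turn's queries, which leaves at most $r$ batches.

Stop the algorithm if it would exceed the bound in Lemma B.6. By Lemmas B.5 and B.6, its output is within $13\eta'\le\eta$ of the real transcript. Since $\log q=\Omega(d)$, it makes at most $C_1(\mathcal B+1)/d$ queries, where $C_1$ depends only on $\eta$.

We may assume $d\ge2C_1$. Then either this bound is below $1$ and no query is made, or $\mathcal B\ge1$ and the bound is at most $2C_1\mathcal B/d$. For $\delta=0$, the same argument applies with $n\kappa m\epsilon$ in place of $\mathcal B$.

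Finally, apply the protocol's answer rule to the simulated transcript. This solves $R$ with error at most $\gamma+\eta$. ∎

## C Proofs of Theorem 5.2 and Corollary 5.3

**Theorem 5.2.** Take $p+1$ cubical grids of side $\varrho\le1$, where grid $j\in\{0,\dots,p\}$ is shifted by $j\varrho/(p+1)$ in every coordinate. Let $\mathcal X$ be the set of open cells that meet $[0,1]^p$. For each cell $o$, let $j(o)$ be its grid, and choose a point $x_o\in o\cap[0,1]^p$.

Put $t=\varrho/(2p+2)$. Each coordinate of a point is at distance less than $t$ from the walls of at most one grid. Hence every point lies at depth at least $t$ in some cell.

Using products of one-dimensional smooth cutoffs, choose two functions with values in $[0,1]$ for each cell:

- $\tilde\chi_o$ equals $1$ at depth at least $t$, and vanishes outside the cell and at depth at most $t/2$;
- $\varphi_o$ equals $1$ at depth at least $t/2$, and vanishes outside the cell and at depth at most $t/4$.

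Then $\chi_o=\tilde\chi_o/\sum_{o'}\tilde\chi_{o'}$ is a partition of unity on the cube, with at most $p+1$ nonzero terms at each point. Derivatives of order $i\le3$ of $\chi_o$ and $\varphi_o$ are at most $\mathrm{poly}(p)\varrho^{-i}$.

Let $\Sigma$ be a grid of mesh $\varrho^2$ in $[-1,1]^{p+1}$. Let $u_o(f)$ be the rounding of $(f(x_o),\nabla f(x_o))$ to $\Sigma$. Assumption 4.2 allows $d=O(p\log(2p/\varrho))$. Set $\mathcal D_f=\mathcal D_{u(f)}$.

Take the function that equals $\sigma$ on the closed $\kappa/3$-neighborhood of $Z_\sigma$, for each $\sigma$, and zero elsewhere. Convolve it with a smooth product kernel supported in a cube of half-width $\kappa/(3\sqrt d)$. The result, $\mathrm{Dec}$, equals $\sigma$ on $Z_\sigma$. Its derivatives up to third order are $\mathrm{poly}(p,d)$.

For $z=(z_0,\dots,z_p)\in(\mathbb R^d)^{p+1}$, define

$$g_j(x;\xi)=\sum_{o:\,j(o)=j}\varphi_o(x)\xi_o,\qquad f_{\rm up}(x,z)=\sum_o\chi_o(x)\big\langle\mathrm{Dec}(z_{j(o)}),(1,x-x_o)\big\rangle .$$

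Every bottom-level solution has $\|z_j\|\le1$ for all $j$.

Where $\chi_o(x)\neq0$, the block $z^*_{j(o)}(x)$ is the pooled mean of $\xi_o$. On $\mathcal D_f$ this mean lies in $Z_{u_o(f)}$. Therefore $\Phi=\sum_o\chi_o\,l_o$, where $l_o(x)=\langle u_o(f),(1,x-x_o)\rangle$.

On the cell $o$ we have $|l_o-f|\le\mathrm{poly}(p)\varrho^2$ and $\|\nabla l_o-\nabla f\|\le\mathrm{poly}(p)\varrho$. Differentiating $\Phi-f=\sum_o\chi_o(l_o-f)$ bounds both the value error and the gradient error by $\mathrm{poly}(p)\varrho$. Choosing $\varrho=\alpha/\mathrm{poly}(p)$ proves (a) and (b).

One entry of $u(f)$ costs one first-order query, so (c) follows from Theorem 4.4. ∎

**Corollary 5.3.** We use the following known bound. For some $\alpha_0=p^{-O(1)}$, a randomized algorithm that finds an $\alpha_0$-stationary point of $\min_x\max_yf$ with probability $2/3$, for every $f\in\mathcal F_p$, needs $2^{p^{\Omega(1)}}$ first-order queries.

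Bernasconi et al. [26, Theorem 6.1] obtain this bound by a black-box reduction with polynomial query overhead. The reduction starts from approximate Brouwer fixed points in the maximum norm, with constant Lipschitz constant and constant accuracy. They use the deterministic lower bound for that problem. Babichenko [27] proves an exponential lower bound for it against randomized algorithms, and the same reduction then gives the form stated above.

(a) Take $\alpha=\alpha_0/2$. By Theorem 5.2(b), an $\alpha$-stationary point of $\Phi$ is $\alpha_0$-stationary for $f$. By Theorem 5.2(c), a successful protocol yields an algorithm with $Cn(m\epsilon)^2$ queries and success probability at least $3/4-1/12=2/3$.

(b) For arbitrary worker distributions, $\nabla\Phi$ at a point depends on at most $p+1$ pooled means. It is $\mathrm{poly}(p)$-Lipschitz in those means and in the point. Define the gap of a point as the least $\alpha'$ for which it is $\alpha'$-stationary. The gap is also $\mathrm{poly}(p)$-Lipschitz.

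The empirical gap therefore has sensitivity $\mathrm{poly}(p)/(nm)$. With high probability it is uniformly within $\alpha/4$ of the true gap once $nm\ge\mathrm{poly}(p)$, because $\log M=\mathrm{poly}(p)$. A net of $e^{\mathrm{poly}(p)}$ points contains one of gap at most $\alpha/4$. The exponential mechanism on this net proves the claim.

(c) The function $\Phi$ has range and smoothness $\mathrm{poly}(p)$. Projected gradient descent with inverse-polynomial gradient errors reaches an $\alpha$-stationary point in $\mathrm{poly}(p)$ steps. Each step needs at most $p+1$ pooled means to inverse-polynomial accuracy. The noisy averages of Section 3.1 supply these with the stated number of records. ∎

## D Limitations

The lower bound concerns a constructed readout and heterogeneous workers. Remark A.1 shows that it cannot hold for every readout. The constants are large, and we do not know whether a bottom level of constant dimension suffices. A factor $\log(1/\delta)$ separates Theorems 4.3 and 4.4.

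Privacy is information-theoretic and the master sees every message, so cryptographic protocols and private channels between workers are outside the model. Theorem 5.2 loses polynomial factors in the smoothness constants, and does not give sharp polynomial rates for normalized losses. Corollary 5.3 uses a nonconcave middle level, and makes no claim about strongly convex middle levels. The curator's algorithms are not computationally efficient.
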